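\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,geometry,enumerate,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1 \,, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Finite Convergence of Constant-Memory Reflection Methods on Convex Cones with a Common Apex and on Polyhedral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Circumcentered-Reflection Method (CRM) needs at most three steps for two closed convex cones in the plane, but it can run forever on polyhedral cones in $\R^3$. We show that finite convergence can be recovered in every dimension without giving up the small memory of CRM. Our methods work in exact arithmetic, see the sets only through their projections, store a constant number of vectors, and use $O(n)$ operations per projection. For two arbitrary closed convex cones in $\R^n$ with a common unknown apex, and given any upper bound on the distance to the apex, a modification of CRM finds a common point after at most $(2n+1)^2$ projections onto each cone. A randomized version needs $O(n)$ projections in expectation, and this order is optimal even with unlimited memory. Combined with ordinary CRM in the product space, the method converges finitely for all intersecting polyhedral sets. A second method finds a nearest pair of points of any two nonempty polyhedral sets, within a number of projections bounded in terms of $n$ and the numbers of faces alone. No Slater or nondegeneracy condition is needed. The proofs rest on the fact that one stored normal vector makes a closed convex cone behave like a decreasing sequence of affine subspaces, at a total cost of at most $n$ extra projections.
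\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a common point of closed convex sets. Projection methods are suited to large instances because they need only the projections onto the individual sets and keep only a few vectors in memory. The Circumcentered-Reflection Method (CRM) of Behling, Bello-Cruz and Santos \cite{BCS2018} is of this type: it moves to the circumcenter of a point and two successive reflections of it. It converges for a closed convex set and an affine subspace that meet, provided it starts in the subspace, and a product space reformulation extends this to general convex sets \cite{BCS2021}.

Exact termination of such methods is known in special situations. CRM and its variants terminate for certain configurations of hyperplanes and half-spaces \cite{BCS2020,Ouyang}. Perturbed circumcenter methods terminate for convex inequalities that satisfy Slater's condition \cite{PACA,GBH}. The Douglas--Rachford method terminates for an affine subspace that meets the interior of a polyhedron \cite{BDNP}, and for planar cones with more than one common point \cite{DDLR}. Our starting point is the work of Liao \cite{Liao}, who proved that three CRM steps suffice for any two closed convex cones in $\R^2$ and applied this to polygons through local conicity. Liao also gave two proper polyhedral cones in $\R^3$ on which CRM can fail to terminate. This raises the question whether any method as light as CRM converges finitely on cones and polyhedra in every dimension.

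The known remedies give up one of the two advantages of projection methods. One remedy is memory. Every supporting hyperplane of a cone contains the apex, so a method that stores $n$ of them can solve the conic problem by linear algebra. Pang \cite{Pang} stores supporting half-spaces, solves quadratic programs over them, and obtains finite convergence for locally conic sets under conditions on the normal cones; see \cite{CD} for a related bundle method. The other remedy is to use the constraints explicitly. Conjugate gradient methods for bound constraints have short recurrences and terminate \cite{Polyak,DS}, but they read off the active constraints and hold them fixed. A projection operator offers no such list, and a general convex cone has infinitely many faces.

In this paper, we answer the question affirmatively. All our methods store a constant number of vectors and use $O(n)$ arithmetic operations per projection. We first consider two closed convex cones in $\R^n$ with a common apex that the method does not know. Given any upper bound on the distance to the apex, we find a common point with at most $(2n+1)^2$ projections onto each cone, or $O(n)$ in expectation with randomization (Theorems~\ref{thm:cone} and~\ref{thm:random}, Corollary~\ref{cor:two}). These numbers depend neither on the cones nor on the upper bound. The linear order cannot be improved by any method, whatever its memory (Example~\ref{ex:lower}). Interleaving our steps with ordinary CRM removes the need for the upper bound. The resulting method retains the convergence of CRM and terminates whenever the sets are locally conic at the limit, in particular for all intersecting polyhedral sets (Theorem~\ref{thm:global}). Finally, for two nonempty polyhedral sets, intersecting or not, we find a nearest pair of points within a number of projections that depends only on $n$ and the numbers of faces (Theorem~\ref{thm:poly}).

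The main idea is to let the cone do the remembering. We keep one positive combination $u$ of the normal vectors seen so far, and project $x+u$ instead of $x$. Reflections in a cone preserve the distance to the apex, which is the property behind Liao's planar theorem. We use it as a test: when the shifted reflection violates it, we rescale $u$ according to the reciprocal of the defect. This can happen at most $n$ times (Lemma~\ref{lem:reject}). All other answers are exact projections onto a decreasing sequence of affine subspaces (Lemma~\ref{lem:flat}), on which conjugate directions terminate. Several ingredients are classical. Shifting by a normal vector occurs in Dykstra's algorithm \cite{Dykstra}, describing faces by exposing vectors is the basis of \cite{BW,BM}, and the conjugate recurrence is that of Craig \cite{Craig}. To our knowledge, the rescaling rule and its dimension bound are new.

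All results assume exact real arithmetic. The vector $u$ may become very large, and we make no claim about rounding errors. In particular, there is no conflict with the lower bounds of \cite{MSSV,YB}, which count memory in bits and concern subgradient or separation oracles.

Section~\ref{sec:pre} fixes the notation and the model of computation. Section~\ref{sec:cone} treats cones, and Section~\ref{sec:poly} treats locally conic and polyhedral sets. Section~\ref{sec:lower} gives the lower bound.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations and auxiliary results}

We write $B_r(x)$ for the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $S\subseteq\R^n$, the \textit{distance}, \textit{projection} and \textit{reflection} are $d_S$, $P_S$ and $R_S\coloneqq 2P_S-\Id$. Evaluating $R_S$ and evaluating $P_S$ are equivalent, so we count projections. Recall that $p=P_S(z)$ if and only if
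\begin{equation}\label{eq:proj}
p\in S \quad\mbox{and}\quad \ip{z-p}{y-p}\le 0 \;\mbox{ for all } y\in S .
\end{equation}

Let $K$ be a closed convex cone, and let $K^{\ominus}\coloneqq\{u \,|\, \ip{u}{y}\le0 \mbox{ for all } y\in K\}$ be its \textit{polar cone}. We call $a+K$ a \textit{closed convex cone with apex} $a$. It need not be pointed, so the apex need not be unique. By Moreau's decomposition, $p=P_{a+K}(z)$ if and only if
\begin{equation}\label{eq:moreau}
p-a\in K,\qquad z-p\in K^{\ominus},\qquad \ip{z-p}{p-a}=0 .
\end{equation}
Moreover, $(\spn K^{\ominus})^{\perp}=K\cap(-K)$. These facts can be found in \cite{BC}.

A closed convex set $Y$ is \textit{locally conic} at $a\in Y$, with radius $r>0$, if $Y\cap B_r(a)=(a+K)\cap B_r(a)$ for some closed convex cone $K$. Convexity then gives $Y\subseteq a+K$.

We use the following standard properties of a polyhedral set $Y$, see \cite{Rock}. Each $b\in Y$ lies in the relative interior of exactly one face $F(b)$, and $F(b)=Y\cap\aff F(b)$. The set $Y$ is locally conic at $b$ with the \textit{tangent cone} $K_b\coloneqq\cone(Y-b)$, and
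\begin{equation}\label{eq:lineality}
\aff F(b)=b+\bigl(K_b\cap(-K_b)\bigr).
\end{equation}
If $p=P_Y(z)$, then $p$ is also the projection of $z$ onto $\aff F(p)$.

\subsection{Circumcentered-reflection method and constant memory}

Throughout, $X\subseteq\R^n$ is an affine subspace, $X_0\coloneqq X-X$ is the parallel linear subspace, and $Y\subseteq\R^n$ is a nonempty closed convex set. We look for a point of $X\cap Y$. Two closed convex sets $A,B\subseteq\R^n$ are covered by the reformulation \cite{Pierra}
\begin{equation}\label{eq:product}
X=\{(x,x) \,|\, x\in\R^n\},\qquad Y=A\times B
\end{equation}
in $\R^{2n}$. Here $P_X$ is an average, and $P_Y$ costs one projection onto each of $A$ and $B$.

The \textit{circumcenter} $C(x,y,z)$ is the point of $\aff\{x,y,z\}$ at equal distance from $x$, $y$ and $z$. CRM iterates the operator
\[
C_T(x)\coloneqq C\bigl(x,R_Y(x),R_X(R_Y(x))\bigr).
\]

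\begin{theorem}[\cite{BCS2021}]\label{thm:BCS}
Suppose $X\cap Y\ne\varnothing$ and $x\in X$. Then the sequence $\{C_T^k(x)\}$ is well defined, lies in $X$, and converges to a point of $X\cap Y$. Its distance to each point of $X\cap Y$ is nonincreasing.
\end{theorem}

The next definition describes the resources that CRM uses.

\begin{definition}
A method has \textit{constant memory} if it accesses the sets only through their projections, stores $O(1)$ vectors and $O(1)$ real numbers, and performs $O(1)$ elementary operations between consecutive projections. The elementary operations are linear combinations of two vectors, inner products, scalar arithmetic, comparisons, and writing down a coordinate vector. A randomized method may also draw a uniform random point of $[-1,1]^n$. All implied constants are absolute.
\end{definition}

\section{Finite convergence on closed convex cones in $\R^n$}\label{sec:cone}

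\subsection{From cones to affine subspaces}

We modify the projection onto $Y$ by means of one inequality $\ip{u}{y}\le\beta$ that is valid on $Y$.

\begin{definition}\label{def:anchor}
Fix a \textit{radius} $\rho>0$. The \textit{anchor} is a pair $(u,\beta)\in\R^n\times\R$, initially $(0,0)$. A \textit{trial} at $x\in\R^n$ computes
\[
p=P_Y(x+u),\qquad \nu=x+u-p,\qquad \delta=\beta-\ip{u}{p},
\]
and replaces the anchor by
\begin{equation}\label{eq:update}
(u^+,\beta^+)=\lambda\,\bigl(u+\nu,\;\beta+\ip{\nu}{p}\bigr),
\qquad
\lambda=\begin{cases}1, & \delta=0,\\ 1+6\rho^2/\delta, & \delta>0.\end{cases}
\end{equation}
The trial is \textit{accepted} if $\delta=0$ and \textit{rejected} otherwise. To compute the \textit{anchored projection} of $x$, we make trials at $x$ until one is accepted, and return its point $p$. The anchor is kept from one anchored projection to the next.
\end{definition}

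By \eqref{eq:proj} and induction, $\ip{u}{y}\le\beta$ for all $y\in Y$. Thus $\delta\ge0$, and trials are well defined for every $Y$. Each trial uses one projection onto $Y$.

In the rest of this subsection, $Y=a+K$ is a closed convex cone with apex $a$, and $N\coloneqq K^{\ominus}$. By \eqref{eq:moreau}, each trial has $\nu\in N$ and $\ip{\nu}{p}=\ip{\nu}{a}$. Hence the anchor always satisfies
\[
u\in N \quad\mbox{and}\quad \beta=\ip{u}{a}.
\]
Put $e\coloneqq x-p=\nu-u$. Then
\begin{equation}\label{eq:delta}
\delta=-\ip{u}{p-a}=\ip{e}{p-a}.
\end{equation}
Consequently $\|x-a\|^2=\|e\|^2+\|p-a\|^2+2\delta$, and so
\begin{equation}\label{eq:bounds}
\|e\|\le\|x-a\| \quad\mbox{and}\quad \|p-a\|\le\|x-a\|,
\end{equation}
however large $u$ is. We also get $4\delta=\|x-a\|^2-\|(2p-x)-a\|^2$. Thus a trial is accepted exactly when reflecting $x$ through $p$ preserves the distance to the apex, and the method can test this without knowing the apex.

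\begin{lemma}\label{lem:reject}
If all trials are made at points of $B_\rho(a)$, then at most $n$ of them are rejected.
\end{lemma}

\begin{proof}
We prove by induction that at any time there is a linear subspace $V$, whose dimension is the number of rejections so far, such that
\begin{equation}\label{eq:inv}
u+v\in N \quad\mbox{for all } v\in V \mbox{ with } \|v\|\le 2\rho .
\end{equation}
The subspace is used only in the proof. Initially $V=\{0\}$. An accepted trial adds an element of $N$ to $u$, which preserves \eqref{eq:inv}.

Consider a rejected trial. By \eqref{eq:bounds}, we may take $v=2P_V(e)$ in \eqref{eq:inv}. Since $p-a\in K$, we get $\ip{u+2P_V(e)}{p-a}\le0$, that is, $\ip{P_V(e)}{p-a}\le\delta/2$. Now \eqref{eq:delta} and \eqref{eq:bounds} give
\[
\frac{\delta}{2}\le\ip{e-P_V(e)}{p-a}\le\rho\, d_V(e).
\]
In particular $e\notin V$, so $V^+\coloneqq V+\R e$ has one more dimension than $V$.

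Let $w=v+se$ with $v\in V$, $s\in\R$ and $\|w\|\le2\rho$. From $|s|\,d_V(e)=d_V(w)\le2\rho$ we obtain $|s|\le4\rho^2/\delta$, and therefore $\lambda\ge1+3|s|/2$. It follows that $\lambda\pm s>0$ and
\[
\|v\|\le2\rho+|s|\rho=2\rho\,(1+|s|/2)\le2\rho\,(\lambda-s).
\]
Using $e=\nu-u$ and \eqref{eq:inv}, we conclude that
\[
u^++w=(\lambda+s)\,\nu+(\lambda-s)\Bigl(u+\frac{v}{\lambda-s}\Bigr)\in N .
\]
So \eqref{eq:inv} holds for $u^+$ and $V^+$. As $\dim V\le n$, the lemma follows.
\end{proof}

To describe the accepted trials, define for $u\in N$
\[
G(u)\coloneqq\{w\in\R^n \,|\, u+\varepsilon w\in N \mbox{ and } u-\varepsilon w\in N \mbox{ for some } \varepsilon>0\}.
\]
Since $N$ is convex, $G(u)$ is a linear subspace of $\spn N$. It is the span of the smallest face of $N$ that contains $u$.

\begin{lemma}\label{lem:flat}
Every trial satisfies $G(u)\subseteq G(u^+)$. If the trial is accepted, then
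\[
x-p=P_{G(u^+)}(x-a).
\]
In other words, the point $p\in Y$ is the projection of $x$ onto the affine subspace $a+G(u^+)^{\perp}$.
\end{lemma}

\begin{proof}
If $u\pm\varepsilon w\in N$, then $u^+\pm\lambda\varepsilon w=\lambda(u\pm\varepsilon w)+\lambda\nu\in N$. This proves the inclusion.

Suppose $\delta=0$, so that $u^+=u+\nu$. Since $u^++e=2\nu$ and $u^+-e=2u$ lie in $N$, we have $e\in G(u^+)$. By \eqref{eq:moreau} and \eqref{eq:delta}, $\ip{u^+}{p-a}=0$. If $w\in G(u^+)$, then $\ip{u^+\pm\varepsilon w}{p-a}\le0$ for some $\varepsilon>0$, and hence $\ip{w}{p-a}=0$. Thus $x-a=e+(p-a)$ is the decomposition of $x-a$ along $G(u^+)$ and $G(u^+)^\perp$.
\end{proof}

We call $G=G(u)$ the \textit{current subspace}. It can grow at most $n$ times. The method does not know $G$ and does not need to detect its growth. The following lemma shows how growth can be forced.

\begin{lemma}\label{lem:grow}
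Suppose the current subspace $G$ differs from $\spn N$. Then there is a unit vector $\omega$, depending only on $G$ and $N$, with the following property. If the next anchored projection is completed at a point $x$ with $\ip{\omega}{x-a}>0$, then it enlarges $G$.
\end{lemma}

\begin{proof}
Choose $\nu_0\in N\setminus G$, and let $\omega$ be the unit vector along $P_{G^\perp}(\nu_0)$. If $G$ does not change, Lemma~\ref{lem:flat} gives $P_{G^\perp}(x-a)=p-a\in K$. Then $\ip{P_{G^\perp}(\nu_0)}{x-a}=\ip{\nu_0}{p-a}\le0$.
\end{proof}

\subsection{The anchored sweep}

We now combine anchored projections with a two-term recurrence.

\begin{definition}\label{def:sweep}
The \textit{sweep} from $x\in X$ with radius $\rho$ starts with the anchor $(0,0)$ and proceeds in \textit{rounds}. Each round sets $d=0$, keeps $x$ and the anchor, and performs the following step $n+1$ times.
\begin{enumerate}[(i)]
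\item Compute the anchored projection $p$ of $x$. If $p=x$, return $x$.
\item Put $g=x-P_X(p)$ and replace $d$ by $g-P_{\R d}(g)$. If now $d=0$, give up.
\item Replace $x$ by $x-\dfrac{\|x-p\|^2}{\|d\|^2}\,d$.
\end{enumerate}
The sweep also gives up if it has not returned after $(n+1)^2$ trials.
\end{definition}

The sweep has constant memory: only the three vectors $x,d,u$ and a few scalars pass from one step to the next. Since $d\in X_0$, the point $x$ stays in $X$. Hence, for every $Y$, a returned point lies in $X\cap Y$.

The first step of a round is the CRM step for the anchored reflection $y=2p-x$. Indeed, $d=g=P_{X_0}(x-p)$, so the new point lies on the line through $x$ and $P_X(y)$, in $X$, and on the bisector of $x$ and $y$. It therefore equals $C(x,y,R_X(y))$. The later steps make the CRM direction $g$ orthogonal to the preceding step.

\begin{theorem}\label{thm:cone}
Let $Y\subseteq\R^n$ be a closed convex cone with apex $a\in X$. For every $x\in X$ and every $\rho>0$ with $\rho\ge\|x-a\|$, the sweep returns a point of $X\cap Y$ after fewer than $(n+1)^2$ projections onto each of $X$ and $Y$. The distance from its iterates to $a$ never increases.
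\end{theorem}

\begin{proof}
We ignore the limit on the number of trials and show that it is not reached. Within a round, denote the quantities of step $j=0,\dots,n$ by $x_j,p_j,g_j,d_j$. Put $e_j=x_j-p_j$ and $d_{-1}=0$, and let $G_j$ be the current subspace just after $p_j$ is computed.

We first show that all steps are well defined. Suppose that all iterates so far lie in $B_\rho(a)$ and that $\ip{d_{j-1}}{x_j-a}=0$. By Lemma~\ref{lem:reject}, the anchored projection of $x_j$ is completed, and by Lemma~\ref{lem:flat},
\begin{equation}\label{eq:eg}
e_j=P_{G_j}(x_j-a),\qquad g_j=P_{X_0}(e_j).
\end{equation}
Since $x_j-a\in X_0$, we obtain
\[
\ip{d_j}{x_j-a}=\ip{g_j}{x_j-a}=\ip{e_j}{x_j-a}=\|e_j\|^2 .
\]
If $e_j=0$, the sweep returns. Otherwise $d_j\ne0$, and $x_{j+1}=x_j-\alpha_jd_j$, with $\alpha_j=\|e_j\|^2/\|d_j\|^2>0$, is the projection of $a$ onto the line $x_j+\R d_j$. Hence
\begin{equation}\label{eq:fejer}
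\ip{d_j}{x_{j+1}-a}=0 \quad\mbox{and}\quad \|x_{j+1}-a\|\le\|x_j-a\| .
\end{equation}
By induction, this applies to every step of every round.

Next we show that a round which ends without returning has $G_0\ne G_n$. Suppose instead that $G_0=\dots=G_n=G$. By \eqref{eq:eg}, $g_j=Q(x_j-a)$ with the self-adjoint operator $Q\coloneqq P_{X_0}P_GP_{X_0}$. Therefore, for $i<n$,
\begin{equation}\label{eq:krylov}
\alpha_iQd_i=g_i-g_{i+1}\in\spn\{d_0,\dots,d_{i+1}\}.
\end{equation}
We claim that $d_0,\dots,d_{j-1},x_j-a$ are pairwise orthogonal for $j=0,\dots,n+1$. This is trivial for $j=0$. If it holds for some $j\le n$, then \eqref{eq:krylov} gives
\[
\ip{g_j}{d_i}=\ip{x_j-a}{Qd_i}=0 \quad\mbox{for } 0\le i\le j-2 .
\]
So $d_j$ is orthogonal to $d_0,\dots,d_{j-2}$, and it is orthogonal to $d_{j-1}$ by construction. Together with \eqref{eq:fejer}, this proves the claim for $j+1$. We obtain $n+1$ pairwise orthogonal nonzero vectors $d_0,\dots,d_n$ in $\R^n$, which is impossible.

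Finally we count. Unless the sweep returns at once, the current subspace contains $e_0\ne0$ after the very first step. After $n$ rounds without returning, its dimension would be at least $n+1$. So the sweep returns within $n$ rounds. These contain at most $n(n+1)$ accepted trials and, by Lemma~\ref{lem:reject}, at most $n$ rejected ones. The total is less than $(n+1)^2$, and each step uses at most one projection onto $X$.
\end{proof}

\subsection{A linear number of projections}

Several rounds are needed only because the current subspace may grow during a round. Random points make it reach its final size in advance.

\begin{definition}
The \textit{randomized sweep} from $x\in X$ with parameter $\rho$ uses the radius $5n^2\rho$ in Definition~\ref{def:anchor}. It first computes the anchored projections of $8n$ points $x+4n\rho\,y$, where the vectors $y$ are independent and uniform in $[-1,1]^n$. It discards the results but keeps the anchor, and then runs the rounds of Definition~\ref{def:sweep} from $x$. It gives up if it has not returned after $8n+(n+1)^2$ trials in total.
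\end{definition}

\begin{theorem}\label{thm:random}
Under the assumptions of Theorem~\ref{thm:cone}, the randomized sweep always returns a point of $X\cap Y$. With probability at least $1-\exp(-n)$ it uses at most $10n+1$ projections onto each set, and the expected number is less than $10n+3$.
\end{theorem}

\begin{proof}
All the random points lie in $B_{5n^2\rho}(a)$. Hence Lemma~\ref{lem:reject} applies to the whole run, and the proof of Theorem~\ref{thm:cone} applies to the rounds without change. Thus the randomized sweep returns after fewer than $8n+(n+1)^2$ trials.

Condition on the history before one of the random points $z=x+4n\rho\,y$, and suppose $G\ne\spn N$. Let $\omega$ be as in Lemma~\ref{lem:grow}. Some coordinate of $\omega$ has absolute value at least $1/\sqrt n$. Conditioning on the other coordinates of $y$ shows that $|\ip{\omega}{y}|\le1/(4n)$ has probability at most $\sqrt n/(4n)\le1/4$. By symmetry, $\ip{\omega}{y}>1/(4n)$ has probability at least $3/8$. In that event
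\[
\ip{\omega}{z-a}\ge-\rho+4n\rho\ip{\omega}{y}>0,
\]
and $G$ grows.

After $n$ enlargements we necessarily have $G=\spn N$. So the probability that $G\ne\spn N$ after all the random points is at most the probability of fewer than $n$ successes in $8n$ independent experiments with success probability $3/8$. By Hoeffding's inequality, this is at most $\exp(-2(2n)^2/(8n))=\exp(-n)$.

If $G=\spn N$, then $G$ cannot grow any further, and the sweep returns in its first round. It has then made at most $8n+(n+1)$ accepted trials and $n$ rejected ones. The expected number of trials is therefore at most $10n+1+(n+1)^2\exp(-n)<10n+3$.
\end{proof}

\begin{corollary}\label{cor:two}
Let $A,B\subseteq\R^n$ be closed convex cones with a common apex $a$. Given only $x\in\R^n$, a number $\rho>0$ with $\rho\ge\|x-a\|$, and the two projections, a constant-memory method finds a point of $A\cap B$ with at most $(2n+1)^2$ projections onto each cone. A randomized constant-memory method does so with fewer than $20n+3$ projections onto each cone in expectation.
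\end{corollary}

\begin{proof}
In \eqref{eq:product}, $Y$ is a closed convex cone with apex $(a,a)\in X$. Apply Theorems~\ref{thm:cone} and~\ref{thm:random} in $\R^{2n}$, starting from $(x,x)$ with $2\rho$ in place of $\rho$.
\end{proof}

\section{Finite convergence on polyhedral sets}\label{sec:poly}

\subsection{Anchored circumcentered-reflection method (ACRM)}

The sweep projects points $x+u$ that may be very far away. Nevertheless, it sees only the part of $Y$ near the apex.

\begin{proposition}\label{prop:local}
Suppose $Y$ is locally conic at $a\in X\cap Y$ with radius $r$. If $x\in X$ and $\|x-a\|\le\min\{r,\rho\}$, then the sweep from $x$ with radius $\rho$ returns a point of $X\cap Y$.
\end{proposition}

\begin{proof}
Let $Y\cap B_r(a)=(a+K)\cap B_r(a)$, and consider the sweep for the cone $a+K$. By Theorem~\ref{thm:cone} it returns, and its iterates stay in $B_r(a)$. By \eqref{eq:bounds}, the point $p$ of every trial lies in $B_r(a)$, and hence in $Y$. Since $Y\subseteq a+K$, this point is also the projection of the same argument onto $Y$. So the sweeps for $Y$ and for $a+K$ coincide.
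\end{proof}

Ordinary CRM brings the iterates into such a ball. This leads to a method without parameters.

\begin{definition}
\textit{ACRM} starts from $z_0\in X$ and $\rho_0=2$. At stage $k=0,1,\dots$ it runs the sweep from $z_k$ with radius $\rho_k$, and stops if the sweep returns a point. Otherwise it sets
\[
z_{k+1}=C_T^{(n+1)^2}(z_k) \quad\mbox{and}\quad \rho_{k+1}=\rho_k^2 .
\]
\end{definition}

ACRM has constant memory. In each completed stage, at least half of the projections onto $Y$ are spent on ordinary CRM steps.

\begin{theorem}\label{thm:global}
Let $Y\subseteq\R^n$ be closed and convex with $X\cap Y\ne\varnothing$. Let $z_0\in X$, and let $z^*\in X\cap Y$ be the limit of CRM from $z_0$.
\begin{enumerate}[(i)]
\item Either ACRM stops at a point of $X\cap Y$, or $z_k\to z^*$.
\item If $Y$ is locally conic at $z^*$, then ACRM stops. In particular, if $Y$ is polyhedral, then it stops from every $z_0\in X$.
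\item If $Y$ is a cone with apex $a\in X$, then ACRM stops no later than stage $\lceil\log_2\log_2\max\{2,\|z_0-a\|\}\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:BCS}. For (ii), let $r$ be a radius of local conicity at $z^*$. If ACRM did not stop, we would have $\|z_k-z^*\|\le\min\{r,\rho_k\}$ for some $k$, contradicting Proposition~\ref{prop:local}. For (iii), Theorem~\ref{thm:BCS} gives $\|z_k-a\|\le\|z_0-a\|$. Since $\rho_k=2^{2^k}$, Theorem~\ref{thm:cone} applies at the stated stage.
\end{proof}

By \eqref{eq:product}, ACRM converges finitely for any two intersecting polyhedral sets in $\R^n$, from any starting point $(x,x)$. This includes the cones in $\R^3$ on which CRM fails to terminate in \cite{Liao}.

\subsection{A bound independent of the data}

For polyhedral sets, the stopping time in Theorem~\ref{thm:global} depends on the starting point and on the geometry. We now give a second method whose bound is purely combinatorial and which also allows $X\cap Y=\varnothing$. Its outer loop is the classical active-set scheme, as in \cite{Polyak}. What has to be shown is that this scheme can be carried out with constant memory and without access to the constraints.

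In this subsection, $Y\subseteq\R^n$ is a nonempty polyhedral set with $f$ nonempty faces. The method does not know $f$. We present three subroutines, followed by the theorem.

\begin{lemma}\label{lem:tangent}
Given $b\in Y$ and $z\in\R^n$, one can compute $P_{K_b}(z)$ with constant memory and at most $f$ projections onto $Y$.
\end{lemma}

\begin{proof}
Starting with $t=1$, compute
\[
p=P_Y(b+tz),\qquad \nu=b+tz-p,\qquad \Delta=\ip{\nu}{p-b}.
\]
By \eqref{eq:proj}, $\Delta\ge0$. If $\Delta=0$, then $\ip{\nu}{y-b}=\ip{\nu}{y-p}\le0$ for all $y\in Y$, so $\nu\in K_b^{\ominus}$. Then \eqref{eq:moreau} gives $P_{K_b}(z)=(p-b)/t$, and we stop. If $\Delta>0$, we repeat with $t^+=\Delta/(t\|z\|^2)$.

To count the repetitions, suppose $\Delta>0$ and put $h=P_{\aff F(p)}(b)-b$. Both $h$ and $\nu$ are orthogonal to the directions of $F(p)$, and $p-b-h$ is such a direction. Hence
\[
0<\Delta=\ip{\nu}{h}=t\ip{z}{h}-\|h\|^2 .
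\]
This implies $0<t^+\|z\|<\|h\|<t\|z\|$. So the distances $\|h\|$ from $b$ to $\aff F(p)$ are positive and strictly decreasing over the attempts with $\Delta>0$. These attempts therefore have distinct faces $F(p)\ne Y$, and there are at most $f-1$ of them.
\end{proof}

\begin{lemma}\label{lem:face}
Given $b\in Y$, one can compute a minimizer of $d_X$ over $\aff F(b)$ with constant memory, at most $5n^2f$ projections onto $Y$, and $O(n)$ projections onto $X$.
\end{lemma}

\begin{proof}
We use anchored projections for the cone $K_b$, with apex $0$ and radius $1$, and evaluate each projection onto $K_b$ by Lemma~\ref{lem:tangent}. Make $n$ passes through the $n$ coordinate vectors and their negatives, computing the anchored projection of each. Every unit vector $\omega$ has a positive inner product with one of these $2n$ vectors. By Lemma~\ref{lem:grow}, a pass that starts with $G\ne\spn K_b^{\ominus}$ therefore enlarges $G$. So $G=\spn K_b^{\ominus}$ after the passes.

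By Lemma~\ref{lem:flat}, every later anchored projection of a point in the unit ball is its orthogonal projection onto $L\coloneqq K_b\cap(-K_b)$. Scaling a vector $w$ by $1/(1+\|w\|^2)$, we can thus evaluate $P_L(w)$ for every $w$.

Let $S\coloneqq\Id-P_{X_0}$, so that $Sw=w-P_X(w)+P_X(0)$. By \eqref{eq:lineality}, we have to minimize $\|b-P_X(b)+Sw\|$ over $w\in L$. The normal equation of this least squares problem is
\[
P_LSw=-P_L\bigl(b-P_X(b)\bigr),\qquad w\in L .
\]
It is consistent, and $P_LS$ is self-adjoint and positive semidefinite on $L$. The conjugate gradient method \cite{HS} started at $0$ stays in the range of this operator, where the operator is positive definite. So it solves the equation in at most $n$ steps, with a constant number of stored vectors and one evaluation of $P_LS$ per step.

In total there are at most $2n^2+n+1$ accepted trials and $n$ rejected ones. This is at most $5n^2$ trials, each costing at most $f$ projections onto $Y$.
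\end{proof}

\begin{lemma}\label{lem:ray}
Given $b\in Y$ and $c\in\R^n$, one can compute the point of $[b,c]\cap Y$ nearest to $c$ with constant memory and at most $f+1$ projections onto $Y$.
\end{lemma}

\begin{proof}
Let $w=c-b$ and $t^*=\max\{t\in[0,1] \,|\, b+tw\in Y\}$. We apply Newton's method to $t\mapsto d_Y(b+tw)$. Starting with $t=1$, compute $p=P_Y(b+tw)$ and $\nu=b+tw-p$. Stop if $\nu=0$, and otherwise repeat with
\[
t^+=t-\frac{\|\nu\|^2}{\ip{\nu}{w}} .
\]
Suppose $t^*\le t\le1$ and $\nu\ne0$. Taking $y=b+t^*w$ in \eqref{eq:proj} gives $\|\nu\|^2\le(t-t^*)\ip{\nu}{w}$. Hence $\ip{\nu}{w}>0$ and $t^*\le t^+<t$. So the iteration is well defined and can stop only at $t^*$.

It remains to show that no face $F=F(p)$ occurs twice with $\nu\ne0$. Let $\bar w$ be the component of $w$ orthogonal to the directions of $F$. Then $\ip{\nu}{w}=\ip{\nu}{\bar w}$. If $F$ occurred again at some $s\le t^+$, the residual there would be $\nu'=\nu-(t-s)\bar w$. By the Cauchy--Schwarz inequality,
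\[
\ip{\nu'}{w}=\ip{\nu}{\bar w}-(t-s)\|\bar w\|^2\le\ip{\nu}{\bar w}-\frac{\|\nu\|^2\|\bar w\|^2}{\ip{\nu}{\bar w}}\le0 .
\]
We have seen that a nonzero residual has a positive inner product with $w$, so $\nu'=0$.
\end{proof}

\begin{theorem}\label{thm:poly}
There is a deterministic constant-memory method with the following property. For every affine subspace $X\subseteq\R^n$, every nonempty polyhedral set $Y\subseteq\R^n$ with $f$ nonempty faces, and every starting point, it stops at a minimizer of $d_X$ over $Y$ after $O(n^3f^2)$ projections. The implied constant is absolute. In particular, the method finds a point of $X\cap Y$ or establishes that there is none.
\end{theorem}

\begin{proof}
Let $b$ be the projection of the starting point onto $Y$, and proceed as follows.
\begin{enumerate}[(a)]
\item Compute a minimizer $c$ of $d_X$ over $\aff F(b)$ by Lemma~\ref{lem:face}.
\item If $c\notin Y$, replace $b$ by the point given by Lemma~\ref{lem:ray}, and go to (a).
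\item If $c\in Y$, replace $b$ by $P_Y(P_X(c))$. Stop if $b=c$, and otherwise go to (a).
\end{enumerate}
The subroutines are nested to a fixed depth, so the method has constant memory. If it stops, then \eqref{eq:proj} gives $\ip{c-P_X(c)}{y-c}\ge0$ for all $y\in Y$. Since $c-P_X(c)$ is the gradient of the convex function $d_X^2/2$ at $c$, the point $c$ is a minimizer.

In (b), the new point lies in $Y\cap\aff F(b)=F(b)$. It is not in the relative interior of this face, because the segment leaves $Y$ there. So the dimension of $F(b)$ drops, and (c) is reached after at most $n+1$ executions of (a). Since $d_X$ is convex and $d_X(c)\le d_X(b)$, step (b) does not increase $d_X(b)$.

If the method does not stop in (c), uniqueness of the projection gives
\[
d_X(b)\le\|b-P_X(c)\|<\|c-P_X(c)\|=d_X(c).
\]
Hence the values $d_X(c)$ at successive visits to (c) are strictly decreasing. Each of them is the minimum of $d_X$ over the affine hull of a face, so there are at most $f$ visits. Altogether, (a) is executed at most $(n+1)f$ times. Each execution, together with the step that follows it, costs $O(n^2f)$ projections.
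\end{proof}

\begin{corollary}
Let $A,B\subseteq\R^n$ be nonempty polyhedral sets with $f_A$ and $f_B$ nonempty faces. From any starting point, a constant-memory method finds $x\in A$ and $y\in B$ minimizing $\|x-y\|$ with $O(n^3f_A^2f_B^2)$ projections.
\end{corollary}

\begin{proof}
In \eqref{eq:product}, $Y$ has $f_Af_B$ nonempty faces and $d_X((x,y))=\|x-y\|/\sqrt2$. Apply Theorem~\ref{thm:poly}.
\end{proof}

If $Y$ is defined by $m$ inequalities, then $f\le2^m$, and the bound of Theorem~\ref{thm:poly} can be exponential in $m$. A constant-memory method with a bound polynomial in $m$ and $n$, applied to the nonnegative orthant, would decide linear feasibility in polynomially many arithmetic operations. It would thus answer Smale's ninth problem \cite{Smale}.

\section{A lower bound}\label{sec:lower}

We close with an example showing that the order $n$ in Theorem~\ref{thm:random} is optimal, even if $X$ is known and memory is unlimited. The argument by rotational invariance is a standard one for matrix--vector queries; compare \cite{BHSW}.

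\begin{example}\label{ex:lower}
Let $n\ge4$, and let $X$ be an affine subspace of dimension $\lfloor n/2\rfloor$ with $0\notin X$. Fix $x\in X$ and $\rho>0$. Consider any measurable, possibly randomized, method that uses fewer than $\lfloor n/4\rfloor$ projections onto $Y$. Then there is a linear subspace $Y$ containing a point $a\in X\cap B_\rho(x)$ for which the method finds a point of $X\cap Y$ with probability zero. Such a $Y$ is a closed convex cone with apex $a$, so it satisfies the assumptions of Theorem~\ref{thm:cone}.
\end{example}

\begin{proof}
Let $Y$ be a uniformly random linear subspace of dimension $\lceil n/2\rceil$. Since $x\notin X_0$, some complement of $X_0$ contains $x$, and all nearby subspaces meet $X\cap B_\rho(x)$. So $Y$ meets this set with positive probability. By Fubini's theorem, it suffices to show that a deterministic method fails for almost every $Y$. We count its output as one more query, so there are at most $n/4$ queries.

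After queries $z_1,\dots,z_k$, let $E_k$ be the span of the vectors $P_Y(z_i)$, let $D_k$ be the span of the vectors $z_i-P_Y(z_i)$, and put $W_k=(E_k+D_k)^\perp$. Conditionally on the answers, $Y=E_k\oplus Y_k$, where $Y_k$ is a uniformly random subspace of $W_k$ of the appropriate dimension. This follows by induction. If the next query has component $w$ in $W_k$, the only new information is $y=P_{Y_k}(w)$. Given $y$, the law of $Y_k$ is invariant under the orthogonal maps of $W_k$ that fix $w$ and $y$. These maps act transitively on the subspaces of that dimension which contain $y$ and are orthogonal to $w-y$.

We claim that almost surely $E_k\cap X=\varnothing$ for all $k\le n/4$. This holds for $E_0=\{0\}$. Suppose it holds for some $k\le n/4-1$. If $w=0$, then $E_{k+1}=E_k$. Otherwise $E_{k+1}=E_k+\R y$ can meet $X$ only if
\[
y\in Z\coloneqq W_k\cap(E_k+\spn X).
\]
The subspace $Z$ is proper in $W_k$. Otherwise $D_k^\perp=E_k+W_k\subseteq E_k+\spn X$, which gives $n-k\le k+n/2+1$ and contradicts $k\le n/4-1$. Also $0<\dim Y_k<\dim W_k$, because $k<\lfloor n/2\rfloor$. Hence the angle between $y$ and $w$ has a continuous distribution on $(0,\pi/2)$, and the law of $y$ is invariant under the orthogonal maps of $W_k$ that fix $w$. So $y$ lies in the fixed proper subspace $Z$ with probability zero, which proves the claim.

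An output in $X\cap Y$ equals its own projection onto $Y$, and would therefore lie in $E_k\cap X$ for some $k\le n/4$. This has probability zero.
\end{proof}

We do not know whether a deterministic constant-memory method can achieve the linear order of Theorem~\ref{thm:random}.

\end{document}
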